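# A Short Proof of the Higher-Order Unbiasedness of the Iteratively Corrected Cross-Validation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara and Fujisawa combined the leave-$j$-out cross-validation (CV) criteria, $j=1,\ldots,k$, into an estimator of the risk function whose bias is $O(n^{-2k})$. Their theorem holds for fixed $k$ and i.i.d. observations, provided that the bias of the ordinary CV criterion has an expansion in $n^{-2},n^{-3},\ldots$ with remainder $O(n^{-2k})$. We give a short, self-contained proof under the same condition. Up to a known factor, each correction replaces one sequence by its first difference in the sample size. It then suffices to observe that a rational function that is bounded at infinity has first differences of order $n^{-2}$. The same recursion also gives the explicit coefficients of the criterion.

*AMS 2020 subject classifications*: Primary 62F12; Secondary 62F40, 65B05.
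*Key words*: Bias correction, Cross-validation criterion, Finite difference, Jackknife, Leave-$k$-out cross-validation, Model selection.

## 1. Introduction

Let $\boldsymbol y,\boldsymbol y_1,\boldsymbol y_2,\ldots$ be independent random vectors with a common unknown density $\varphi$, of which $\boldsymbol y_1,\ldots,\boldsymbol y_n$ are observed. A candidate model with parameter $\boldsymbol\theta$ is fitted with a discrepancy $\psi$ and assessed with a possibly different discrepancy $\gamma$. For a sample of size $t$, the estimator and its risk are

$$
\hat{\boldsymbol\theta}_t=\arg\min_{\boldsymbol\theta}\sum_{i=1}^{t}\psi(\boldsymbol y_i|\boldsymbol\theta),\qquad r(t)=E_\varphi[\gamma(\boldsymbol y|\hat{\boldsymbol\theta}_t)]. \tag{1.1}
$$

Model selection calls for an estimate of $R_\gamma=r(n)$.

The cross-validation (CV) criterion (Stone, 1974) estimates $r(n-1)$ instead, and in regular problems its bias is $O(n^{-2})$. Yanagihara and Fujisawa (2008, 2012) corrected it recursively by means of leave-$j$-out criteria (see e.g., Shao, 1993). Their main result is Theorem 2.1 of the 2008 report. It states that the $k$th corrected criterion, $\mathrm{CCV}_k$, has bias $O(n^{-2k})$ when the bias of CV has a sufficiently long expansion in powers of $1/n$. Their proof follows every term of that expansion through the recursion. It takes three propositions and a lemma, and rests on two identities for multi-index sums. We know of no other proof. Our comparisons refer to the 2008 report, as the journal version was not available to us.

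This paper proves the same theorem without following the individual terms. We treat the bias as a sequence indexed by the sample size and rescale it so that it only has to be shown to be bounded. Related ideas are familiar from the higher-order jackknife (Schucany, Gray & Owen, 1971; Jiao, Han & Weissman, 2017) and from convergence acceleration (Levin, 1973; Weniger, 1989), but no result from those fields is needed.

Section 2 defines the criterion, explains the argument for $k=2$, states the theorems, and describes the connections with earlier methods. Section 3 works out an example exactly, and Section 4 concludes. Complete proofs are in the Appendix.

## 2. Bias of the Corrected CV Criterion

### 2.1. Preliminary

Throughout, $k$ is fixed, and $\varphi$, $\psi$ and $\gamma$ do not depend on $n$. The minimizer in (1.1) is chosen by a fixed measurable rule, and $r(t)$ is finite for all large $t$. Statements about expectations are made for $n$ large enough that all the risks involved are finite.

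Write ${}_nC_j$ for the binomial coefficient, taken to be $0$ unless $0\le j\le n$. For $\mathcal I\subset\{1,\ldots,n\}$, let $\hat{\boldsymbol\theta}_{[-\mathcal I]}$ be the estimator computed without the observations indexed by $\mathcal I$. The leave-$j$-out criterion is

$$
\mathrm{CV}_j=\frac{1}{j\cdot{}_nC_j}\sum_{|\mathcal I|=j}\ \sum_{i\in\mathcal I}\gamma(\boldsymbol y_i|\hat{\boldsymbol\theta}_{[-\mathcal I]}).
$$

Each summand evaluates an estimator based on $n-j$ observations at an independent observation. Hence

$$
E_\varphi[\mathrm{CV}_j]=r(n-j). \tag{2.1}
$$

In particular, the bias of $\mathrm{CV}_1$ at sample size $t$ is

$$
d(t)=r(t-1)-r(t).
$$

In this notation, condition (2.5) of Yanagihara and Fujisawa (2008) reads as follows.

**Assumption.** There are constants $\beta_2,\ldots,\beta_L$ such that, as $t\to\infty$,

$$
d(t)=\sum_{l=2}^{L}\frac{\beta_l}{t^l}+O(t^{-L-1}). \tag{2.2}
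$$

They leave $L$ unspecified. The last line of their proof absorbs $O(n^{-L-1})$ into $O(n^{-2k})$, which requires $L\ge 2k-1$. We use exactly this range of $L$.

### 2.2. Basic Concept of the Proof

Put $h_1(t)=t^2d(t)$, so that the bias of $\mathrm{CV}_1$ is $n^{-2}h_1(n)$. The first correction subtracts

$$
\Delta_{1,1}=\left(\frac{n-1}{n}\right)^2(\mathrm{CV}_2-\mathrm{CV}_1),
$$

whose expectation is $n^{-2}h_1(n-1)$ by (2.1). The remaining bias is therefore

$$
n^{-2}\{h_1(n)-h_1(n-1)\}.
$$

If $L\ge3$, then $h_1(t)=\beta_2+\beta_3/t+O(t^{-2})$. The difference in braces is then $O(n^{-2})$, and the bias is $O(n^{-4})$. Every later correction acts in the same way on a suitably rescaled sequence.

### 2.3. General Formula

**Definition** (Yanagihara & Fujisawa, 2008). Let $a_j=n/(n-j)$, $c_0=1$ and $c_k=(1-a_k)c_{k-1}$. Put

$$
\Delta_{1,j}=\frac{\mathrm{CV}_{j+1}-\mathrm{CV}_j}{a_j^2}\quad(j\ge1),\qquad
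\Delta_{k+1,j}=\frac{\Delta_{k,j}-\Delta_{k,j-1}}{a_j-a_{j-k}}\quad(j\ge k+1). \tag{2.3}
$$

The corrected criteria are

$$
\mathrm{CCV}_1=\mathrm{CV}_1,\qquad \mathrm{CCV}_{k+1}=\mathrm{CCV}_k-c_{k-1}\Delta_{k,k}. \tag{2.4}
$$

This is the recursion in their (2.12). The plus sign in the summed form of that display is a misprint, and their proof uses the minus sign.

Their main theorem is the following. We prove it in Appendix A.1.

**Theorem 2.1.** *Fix $k\ge1$, and suppose that (2.2) holds with $L\ge 2k-1$. Then*

$$
E_\varphi[\mathrm{CCV}_k]=R_\gamma+O(n^{-2k}).
$$

Their second theorem removes the recursion from the definition. It is an algebraic identity that does not require (2.2), and it is not used in proving Theorem 2.1. Appendix A.2 contains a short derivation.

**Theorem 2.2.** *For $1\le k<n$, whenever $\mathrm{CV}_1,\ldots,\mathrm{CV}_k$ are defined,*

$$
\mathrm{CCV}_k=\sum_{j=1}^{k}m_{k,j}\mathrm{CV}_j,\qquad
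m_{k,j}=(-1)^{j+1}\left({}_{k-1}C_{j-1}\,a_{j-1}^{-k}+{}_{k-1}C_j\,a_j^{-k}\right). \tag{2.5}
$$

### 2.4. Relation between $\mathrm{CCV}_k$ and Extrapolation Methods

The array (2.3) is Newton's table of divided differences at the nodes $a_1,a_2,\ldots$. The total correction in (2.4) is the corresponding interpolation polynomial evaluated at $a_0=1$. From this viewpoint, our bias formula (A.3) is an instance of Newton's remainder formula, although we verify it directly.

Comparing a bias expansion at $n$ and $n-1$ is the idea behind the jackknife of Quenouille (1956), which Schucany, Gray and Owen (1971) extended to higher orders. Jiao, Han and Weissman (2017, Section 1.1.2) wrote the bias of the higher-order jackknife as a divided difference in the sample size. That is the closest statistical counterpart of (A.3) known to us.

The sums $S_k$ in Appendix A.2 are weighted differences of the kind that occur in the transformation of Levin (1973). Their recursion (A.5) has the same form as the known recursion for that transformation (see Weniger, 1989, Section 7.2; Weniger, 2003, Section 3).

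## 3. A Numerical Example

Let $y$ be a scalar with variance $\sigma^2\in(0,\infty)$, and take $\psi(y|\theta)=\gamma(y|\theta)=(y-\theta)^2$. Then $\hat\theta_t$ is the sample mean, $r(t)=\sigma^2(1+1/t)$, and $d(t)=\sigma^2/\{t(t-1)\}$. Thus (2.2) holds for every $L$.

Substitution shows that the recursion (A.1) below is solved by $h_k(t)=\sigma^2t/(t-k)$. Formula (A.3) then gives

$$
E_\varphi[\mathrm{CCV}_k]-R_\gamma=\frac{(-1)^{k-1}(k-1)!\,\sigma^2}{n^k(n-1)(n-2)\cdots(n-k)}. \tag{3.1}
$$

Hence the exponent $2k$ in Theorem 2.1 cannot be increased for any $k$. Table 1 lists some values.

**Table 1.** Bias (3.1) for $n=20$ and $\sigma^2=1$

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bias | $2.63\times10^{-3}$ | $-7.31\times10^{-6}$ | $4.30\times10^{-8}$ | $-4.03\times10^{-10}$ |

As a check, the coefficients (2.5) give the same value for $k=2$:

$$
\frac{761}{400}\cdot\frac{20}{19}-\frac{361}{400}\cdot\frac{19}{18}-\frac{21}{20}=-\frac1{136800}.
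$$

## 4. Conclusion and Discussion

Under the expansion (2.2) with $L\ge2k-1$, the bound $O(n^{-2k})$ follows from an exact formula for the bias and the boundedness of one sequence. The proof does not determine which of the $\beta_l$ cancel or what multiplies those that remain. This is why the multi-index sums of the original argument disappear.

The range of $L$ cannot be widened on the basis of (2.1) and (2.2) alone. The sequence $d(t)=(-1)^tt^{-L-1}$ satisfies (2.2) with every $\beta_l=0$. For this sequence, the expression (A.7) for the bias is asymptotic to $(-1)^n2^{k-1}n^{-L-1}$, which is not $O(n^{-2k})$ when $L<2k-1$. This remark concerns numerical sequences, and we do not claim that this $d$ arises from a particular model.

## Appendix

### A.1. Proof of Theorem 2.1

Define sequences $h_1,h_2,\ldots$, which do not depend on $n$, by

$$
h_1(t)=t^2d(t),\qquad h_{k+1}(t)=\frac{t(t-k)}{k}\{h_k(t-1)-h_k(t)\}. \tag{A.1}
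$$

**Lemma A.1.** *For $1\le k\le j$,*

$$
E_\varphi[\Delta_{k,j}]=n^{-k-1}h_k(n-j+k-1), \tag{A.2}
$$

$$
E_\varphi[\mathrm{CCV}_k]-R_\gamma=c_{k-1}\,n^{-k-1}h_k(n). \tag{A.3}
$$

**Proof.** For $k=1$, both formulas follow from (2.1). Suppose that they hold for $k$.

Given $j\ge k+1$, put $t=n-j+k$. Then

$$
a_j-a_{j-k}=\frac{n}{t-k}-\frac nt=\frac{nk}{t(t-k)},
$$

so (2.3) gives

$$
E_\varphi[\Delta_{k+1,j}]=\frac{t(t-k)}{nk}\,n^{-k-1}\{h_k(t-1)-h_k(t)\}=n^{-k-2}h_{k+1}(t).
$$

This is (A.2) for $k+1$. Next, (2.4), (A.3) and the case $j=k$ of (A.2) give

$$
E_\varphi[\mathrm{CCV}_{k+1}]-R_\gamma=c_{k-1}n^{-k-1}\{h_k(n)-h_k(n-1)\}=c_k\,n^{-k-2}h_{k+1}(n),
$$

where the last step uses (A.1) and $1-a_k=-k/(n-k)$. □

**Proof of Theorem 2.1.** Since $c_{k-1}$ is a product of $k-1$ factors of order $n^{-1}$, we have $c_{k-1}n^{-k-1}=O(n^{-2k})$. By (A.3), it suffices to show that $h_k(t)=O(1)$. This follows from the case $i=k$ of the claim that, for $i=1,\ldots,k$,

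$$
h_i(t)=u_i(t)+O(t^{-2(k-i)}), \tag{A.4}
$$

where $u_i$ is a rational function that is bounded as $t\to\infty$.

For $i=1$, multiply (2.2) by $t^2$ and use $L\ge2k-1$. Suppose that (A.4) holds for some $i<k$. Being rational and bounded at infinity, $u_i$ satisfies $u_i(t)=A+B/t+O(t^{-2})$ for some constants $A$ and $B$. Hence $u_i(t-1)-u_i(t)=O(t^{-2})$, and the rational function

$$
u_{i+1}(t)=\frac{t(t-i)}{i}\{u_i(t-1)-u_i(t)\}
$$

is again bounded at infinity. By (A.1),

$$
h_{i+1}(t)-u_{i+1}(t)=O(t^2)\,O(t^{-2(k-i)})=O(t^{-2(k-i-1)}).
$$

This is (A.4) for $i+1$. □

### A.2. Proof of Theorem 2.2

We solve (A.1) explicitly for an arbitrary sequence $d$. Put

$$
S_k(t)=\sum_{j=0}^{k-1}(-1)^j\,{}_{k-1}C_j\,(t-j)^k\,d(t-j).
$$

Pascal's rule and the identity $k\cdot{}_{k-1}C_{j-1}=j\cdot{}_kC_j$ give

$$
t\cdot{}_{k-1}C_j+(t-k)\cdot{}_{k-1}C_{j-1}=(t-j)\cdot{}_kC_j.
$$

Comparing the coefficients of $d(t-j)$, we obtain

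$$
S_{k+1}(t)=tS_k(t)-(t-k)S_k(t-1). \tag{A.5}
$$

**Lemma A.2.** *For $k\ge1$,*

$$
h_k(t)=\frac{(-1)^{k-1}}{(k-1)!}\,S_k(t)\prod_{l=0}^{k-1}(t-l). \tag{A.6}
$$

**Proof.** For $k=1$, both sides equal $t^2d(t)$. If (A.6) holds for $k$, then (A.5) gives

$$
h_k(t-1)-h_k(t)=\frac{(-1)^k}{(k-1)!}\,S_{k+1}(t)\prod_{l=1}^{k-1}(t-l).
$$

Multiplying by $t(t-k)/k$ yields (A.6) for $k+1$. □

**Proof of Theorem 2.2.** Since $c_{k-1}=(-1)^{k-1}(k-1)!/\prod_{l=1}^{k-1}(n-l)$, Lemma A.2 gives

$$
c_{k-1}n^{-k-1}h_k(n)=n^{-k}S_k(n)=\sum_{j=0}^{k-1}(-1)^j\,{}_{k-1}C_j\,a_j^{-k}\,d(n-j). \tag{A.7}
$$

The proof of Lemma A.1 uses only linearity and (2.1). It therefore shows that, for arbitrary numbers $r(n),\ldots,r(n-k)$, substituting $r(n-j)$ for $\mathrm{CV}_j$ in the definition of $\mathrm{CCV}_k$ produces $r(n)$ plus the quantity (A.7).

Take $r(n-j)$ to be the observed value of $\mathrm{CV}_j$ for $1\le j\le k$, and take $r(n)=0$. With the convention $\mathrm{CV}_0=0$, we obtain

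$$
\mathrm{CCV}_k=\sum_{j=0}^{k-1}(-1)^j\,{}_{k-1}C_j\,a_j^{-k}\,(\mathrm{CV}_{j+1}-\mathrm{CV}_j).
$$

For $1\le j\le k$, the coefficient of $\mathrm{CV}_j$ in this sum is $m_{k,j}$. □
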